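# Convex Controller Design with Optimal Accuracy under a Loop Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dvijotham, Theodorou, Todorov and Fazel showed that feedback design under arbitrary convex constraints becomes convex when the trajectory distribution is suitably perturbed. They left open what the solution achieves on the unperturbed system. We embed their objective in a family of convex objectives and find its exact worst-case accuracy. The setting is a zero-mean linear Gaussian system with horizon $T$ and nonsingular measurement covariance, and a convex set of gains whose noise-normalized loop gain is at most $\rho$. One convex program approximates the true optimal quadratic cost within the factor $\alpha=1+\rho^2+\dots+\rho^{2(T-1)}$. The same factor holds against all Lipschitz nonlinear policies whose Jacobians obey the constraints. For exponentiated quadratic costs, the solution is at least as good as any feasible linear controller facing $\alpha$ times the noise covariance. For every $T\ge2$ and rational $\rho>0$, no convex function of the gains guarantees a smaller factor, and achieving one by any method is NP-hard. For stable time-invariant plants and $\rho<1$, the optimal factor is $1/(1-\rho^2)$.

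## I. INTRODUCTION

Constraints on the feedback matrix create two difficulties in linear stochastic control. The best policy can be nonlinear [Wit68], and finding a good linear policy is NP-hard [BT97]. Recent preprints establish hardness even for unconstrained static output feedback stabilization [Löf26], [ACNT26]. Exact convex formulations are available under quadratic invariance (QI) [RL06]. Convex restrictions are available when the constraint is compatible with a factorization of the gain [FZPK20], [Lee26].

In [DTTF13], the authors allow *arbitrary* convex constraints and change the objective instead. They delete a quadratic term from the inverse covariance of the trajectory, and their main theorem states that the resulting risk-sensitive cost is convex in the gains. It covers static state feedback with full-rank noise, and gives no bound on the true cost. In [DTF13], other convex surrogates are given suboptimality bounds, which depend on closed-loop singular values at the computed and optimal gains. In [DFT14], the true risk-sensitive cost is shown to be convex when the control penalty dominates the inverse noise covariance. Repeated linearization of the quadratic term gives local methods [DGMD12], [BHÅ16]. In [LB17], the authors compute lower bounds for nonlinear policies by enlarging the information structure.

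This leaves a quantitative question: how closely can a convex objective solve the unperturbed problem under arbitrary convex constraints? We answer it exactly in terms of the horizon and a bound on the loop gain. Our objective replaces the quadratic term by its largest possible value. This preserves convexity, keeps the surrogate covariance defined on the whole feasible set, and loses at most the factor $\alpha$. For quadratic costs, that one factor accounts for both difficulties above. We are not aware of earlier matching bounds for this problem.

Section II gives the formulation, and section III proves the guarantee and its optimality. Sections IV–VI cover applications, computation and an example. Section VII lists open questions. Two supporting theorems are proved in the appendix.

## II. PROBLEM FORMULATION

### A. Notation

Boldface denotes signals stacked over time. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. A matrix is *causal* if it is block lower triangular with respect to time, and *strictly causal* if its diagonal blocks also vanish. $P_k$ is the orthogonal projection onto the first $k$ time blocks.

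### B. Problem

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad y_t=C_tx_t+\nu_t,\qquad 0\le t\le T-1,$$
where $x_0$ and the noises are jointly Gaussian with mean zero. The performance output $z$ is any linear function of $x_0,\dots,x_T,u_0,\dots,u_{T-1}$. Stacking gives
$$\mathbf y=\mathbf y^\circ+G\mathbf u,\qquad z=z^\circ+H\mathbf u, \tag{1}$$
where $G$ is strictly causal and $(\mathbf y^\circ,z^\circ)$ is the uncontrolled response.

We assume throughout that $Y=\operatorname{Cov}(\mathbf y^\circ)\succ0$. This holds in the model of [DTTF13]. It also holds for singular process noise if the measurement noise is independent and has full rank.

Write $Y=LL^\top$ with $L$ causal, so that $\boldsymbol\xi=L^{-1}\mathbf y^\circ$ is standard Gaussian. Decompose $z^\circ=D\boldsymbol\xi+r$, where $r$ is independent of $\boldsymbol\xi$ and has covariance $R$. For a causal gain $\mathbf u=K\mathbf y$, define the affine maps
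$$W(K)=L^{-1}GKL,\qquad F(K)=I-W(K),\qquad N(K)=DF(K)+HKL.$$
The whitened measurement $\mathbf v=L^{-1}\mathbf y$ satisfies $F\mathbf v=\boldsymbol\xi$ and $z=N\mathbf v+r$. The true covariance of $z$ is therefore
$$Z(K)=R+N(F^\top F)^{-1}N^\top. \tag{2}$$

We call $\|W(K)\|$ the *loop gain*. The design constraint is $K\in\mathcal K$, where $\mathcal K$ is a closed convex set of causal gains with
$$\|W(K)\|\le\rho\quad\text{for all }K\in\mathcal K. \tag{3}$$
Any finite $\rho$ is allowed, so every compact convex set qualifies. An unbounded set can be intersected with the convex constraint (3).

A cost $\psi(Z)\in\mathbf R\cup\{+\infty\}$ is *admissible* if it is convex and nondecreasing on the positive semidefinite cone. Examples are $\lambda_{\max}(Z)$ and, for $Q\succeq0$, the quadratic cost $\operatorname{tr}(QZ)$ and the risk-sensitive cost
$$\log \mathbb E_{z\sim\mathcal N(0,Z)}\,e^{z^\top Qz/2+c^\top z}=\log\mathbb E_{g\sim\mathcal N(c,Q)}\,e^{g^\top Zg/2}. \tag{4}$$
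Both sides of (4) equal $\log\mathbb E\,e^{g^\top z}$ for independent $g$ and $z$. The right side is nondecreasing in $Z$, and it is convex by Hölder's inequality. The same argument covers positive mixtures of exponentiated quadratics.

Define
$$\Lambda_\rho(K)=I-W-W^\top+\rho^2P_{T-1},\qquad Z_\rho(K)=R+N\Lambda_\rho^{-1}N^\top,\qquad \alpha=\sum_{k=0}^{T-1}\rho^{2k}.$$
The proposed design problem is
$$\underset{K\in\mathcal K}{\text{Minimize}}\quad\psi\big(\alpha Z_\rho(K)\big). \tag{5}$$

### C. Interpretation of the Model

The true inverse covariance of $\mathbf v$ is $I-W-W^\top+W^\top W$. The model replaces $W^\top W$ by the constant $\rho^2P_{T-1}$.

The objective of [DTTF13] is the case $\rho=0$. To see this, take state feedback with independent noises of covariance $\Sigma_t\succ0$. Append one idle time step, so that $z=\mathbf y$ is the whole state trajectory. Then $N=L$ and $R=0$, and for static gains
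$$|W\mathbf v|^2=\sum_t(B_tK_tx_t)^\top\Sigma_t^{-1}(B_tK_tx_t).$$
This is the term removed by their perturbation. Hence $\mathcal N(0,Z_0(K))$ is their perturbed distribution, and their objective is (4) evaluated at $Z_0(K)$.

The matrix $\alpha Z(K)$ is the true covariance under $K$ when all noise covariances, including that of $x_0$, are multiplied by $\alpha$.

## III. MAIN TECHNICAL RESULTS

**Theorem 1:** Let $Y\succ0$ and $\rho\ge0$. Let $\psi$ be admissible, and let $\mathcal K$ be a closed convex set of causal gains satisfying (3).

(a) The function $\psi(Z_\rho(K))$, set to $+\infty$ unless $\Lambda_\rho(K)\succ0$, is convex on the space of all causal gains.

(b) Every $K\in\mathcal K$ satisfies $\Lambda_\rho(K)\succ0$ and
$$Z_\rho(K)\preceq Z(K)\preceq\alpha Z_\rho(K).$$

(c) Let $\mathbf u=\kappa(\mathbf y)$ be a causal Lipschitz policy whose Jacobian $\nabla\kappa$ lies in $\mathcal K$ almost everywhere. Then $\bar K=\mathbb E_\kappa[\nabla\kappa(\mathbf y)]$ lies in $\mathcal K$, and
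$$Z_\rho(\bar K)\preceq\mathbb E_\kappa[zz^\top].$$

Consequently (5) is a convex program, and every minimizer $\hat K$ satisfies
$$\psi(Z(\hat K))\le\psi(\alpha Z(K))\quad\text{for all }K\in\mathcal K. \tag{6}$$
For $\psi(Z)=\operatorname{tr}(QZ)$, the expected cost of $\hat K$ is at most $\alpha$ times that of every policy in (c).

*Proof:* (a) Since $\Lambda_\rho$ is affine in $K$, the set where $\Lambda_\rho\succ0$ is convex. On this set, for any vector $c$,
$$c^\top Z_\rho(K)c=c^\top Rc+\sup_w\left\{2c^\top N(K)w-w^\top\Lambda_\rho(K)w\right\}.$$
This is a supremum of affine functions of $K$. So $Z_\rho$ is convex in the semidefinite order, and its composition with an admissible cost is convex.

(b) The matrix $W$ is strictly causal, so theorem 4 in the appendix gives
$$F^\top F\preceq\Lambda_\rho\preceq\alpha F^\top F.$$
As $F$ is invertible, $\Lambda_\rho\succ0$ and $\Lambda_\rho^{-1}\preceq(F^\top F)^{-1}\preceq\alpha\Lambda_\rho^{-1}$. Substitute this in (2) and use $R\preceq\alpha R$.

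(c) Define
$$\Phi(\mathbf v)=\mathbf v-L^{-1}G\kappa(L\mathbf v),\qquad n(\mathbf v)=D\Phi(\mathbf v)+H\kappa(L\mathbf v).$$
In closed loop, $\boldsymbol\xi=\Phi(\mathbf v)$ and $z=n(\mathbf v)+r$.

Block $t$ of $\Phi$ is $v_t$ minus a Lipschitz function of $v_0,\dots,v_{t-1}$. Thus $\Phi$ is a volume-preserving bijection with a causal Lipschitz inverse, and $\mathbf v$ has density
$$\mu(\mathbf v)\propto e^{-|\Phi(\mathbf v)|^2/2}.$$
In particular $K_{\mathbf v}=\nabla\kappa(L\mathbf v)$ lies in $\mathcal K$ almost surely, so its mean $\bar K$ lies in $\mathcal K$. Almost everywhere,
$$\nabla\Phi=F(K_{\mathbf v}),\qquad\nabla n=N(K_{\mathbf v}),\qquad s:=-\nabla\log\mu=F(K_{\mathbf v})^\top\boldsymbol\xi .$$

The function $n\mu$ is locally Lipschitz. Since $\Phi^{-1}$ is Lipschitz, both $n\mu$ and its derivative have Gaussian decay. Its derivative therefore integrates to zero, which gives
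$$\mathbb E[ns^\top]=\mathbb E[\nabla n]=N(\bar K).$$

Let $F_t$ be block row $t$ of $F(K_{\mathbf v})$. It is a bounded function of $v_0,\dots,v_{t-1}$, and hence of $\xi_0,\dots,\xi_{t-1}$. The terms of $s=\sum_tF_t^\top\xi_t$ are thus martingale differences, and
$$\mathbb E[ss^\top]=\sum_t\mathbb E[F_t^\top F_t]=\mathbb E[F^\top F]\preceq\mathbb E[\Lambda_\rho(K_{\mathbf v})]=\Lambda_\rho(\bar K).$$
The second moment matrix of $(n,s)$ is positive semidefinite, so
$$\begin{bmatrix}\mathbb E[nn^\top]&N(\bar K)\\N(\bar K)^\top&\Lambda_\rho(\bar K)\end{bmatrix}\succeq0.$$
Since $r$ is centered and independent of $\mathbf v$, we have $\mathbb E[zz^\top]=R+\mathbb E[nn^\top]$. A Schur complement now proves (c).

Finally, $\psi(\alpha\,\cdot)$ is admissible, so (5) is convex. For $K\in\mathcal K$,
$$\psi(Z(\hat K))\le\psi(\alpha Z_\rho(\hat K))\le\psi(\alpha Z_\rho(K))\le\psi(\alpha Z(K)).$$
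For a nonlinear policy, take $K=\bar K$ and use (c) in the last step. ■

The next result shows that $\alpha$ cannot be reduced.

**Theorem 2:** Fix $T\ge2$, a rational $\rho>0$ and $0<\varepsilon\le\alpha-1$. The following statements hold already for static state feedback $u_t=K_tx_t$, unit noise covariances and the cost $\mathbb E|z|^2$.

(a) There is a plant with this property. For every convex function $f$ of the gains, there are a segment $\mathcal K$ satisfying (3) and a minimizer of $f$ on $\mathcal K$ whose cost is $\alpha$ times the least cost on $\mathcal K$.

(b) It is NP-hard to approximate the least cost within $\alpha-\varepsilon$ when $\mathcal K$ is a polytope satisfying (3), given as an affine image of a system of linear inequalities.

(c) The same hardness holds for fully decentralized feedback. Here $\mathcal K$ consists of all gains $K_t=\operatorname{diag}(\theta_t)S_t$ of loop gain at most $\rho$, where the sensor matrices $S_t$ are given.

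*Proof:* We use a signaling problem in the spirit of [Wit68]. The state is $(a,h)\in\mathbf R\times\mathbf R^d$ and the inputs are $(u^a,u^h,u')$, with
$$a_{t+1}=u^a_t+\omega^a_t,\qquad h_{t+1}=u^h_t+\omega^h_t,\qquad z=\rho a_{T-2}-u'_{T-1}.$$
The initial state and the noises are independent standard Gaussians, so $L=I$. For $p,q\in\mathbf R^d$, let $K(p,q)$ be the gain
$$u^a_t=\rho a_t\ \ (t\le T-3),\qquad u^h_{T-2}=\rho a_{T-2}\,p,\qquad u'_{T-1}=q^\top h_{T-1},$$
with all other inputs zero. It is affine in $(p,q)$. If $|p|\le1$, the columns of $W$ are orthogonal and have length at most $\rho$, so $\|W\|\le\rho$.

The variance of $\rho a_{T-2}$ is $\beta:=\rho^2+\dots+\rho^{2(T-1)}=\alpha-1$. The cost is therefore
$$J(p,q)=\beta(1-p^\top q)^2+|q|^2\ \ge\ \frac{\beta}{1+\beta|p|^2}, \tag{7}$$
with equality at $q=\beta p/(1+\beta|p|^2)$.

(a) Take $d=1$ and the gains $K(\lambda,\lambda\beta/\alpha)$ for $|\lambda|\le1$. The cost is $\beta$ at $\lambda=0$, and it takes its least value $\beta/\alpha$ at $\lambda=\pm1$. A convex function of $\lambda$ cannot fall below its value at $0$ on both sides of $0$. So $\lambda=0$ minimizes $f$ on $[0,1]$ or on $[-1,0]$.

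(b) Fix a small $\eta>0$, and take $\Gamma$ and $\mathcal P$ from theorem 5 in the appendix. Set
$$\mathcal K=\{K(\Gamma k,q):k\in\mathcal P,\ q\in[-1,1]^d\}.$$
If $\max_{\mathcal P}|\Gamma k|=1$, the least cost is $\beta/\alpha$. If $\max_{\mathcal P}|\Gamma k|^2\le\eta$, it is at least $\beta/(1+\beta\eta)$. The ratio $\alpha/(1+\beta\eta)$ exceeds $\alpha-\varepsilon$ for small $\eta$.

(c) We make the loop gain bound encode $\mathcal P=\{k:|b_j^\top k|\le1,\ j\le m\}$. Add a state $e\in\mathbf R^m$ that also equals its previous input plus unit noise. A *link* is a scalar input that reads one linear function of the state, multiplies it by a free gain and acts in one fixed direction. Any collection of links has the form required in (c). We use the following links.

- At each time $t\le T-3$, one link goes from $a$ to $a$, with gain $\gamma_t$.
- At time $T-2$, for each coordinate $i$ of $k$, one link with gain $\rho k_i$ reads $a+\sum_j(b_j)_ie_j$. It acts on $h$ through column $i$ of $\Gamma$, and on $e$ through the all-ones vector.
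- Also at time $T-2$, links go from $a$ to each $e_j$, from each $e_j$ to each $h_l$, and from $e_j$ to $e_{j'}$ whenever $j\ne j'$.
- At time $T-1$, one link reads each $h_l$ with gain $q_l$. Their outputs sum to $u'_{T-1}$.

The block of $W$ from $(a,e)_{T-2}$ to $(h,e)_{T-1}$ is then
$$\begin{bmatrix}\rho\Gamma k&*\\ *&\Delta\end{bmatrix},\qquad\Delta_{jj}=\rho\,b_j^\top k .$$
The starred blocks and the off-diagonal entries of $\Delta$ can be chosen freely. Hence $\|W\|\le\rho$ forces $k\in\mathcal P$. Conversely, every $k\in\mathcal P$ is feasible when the free entries are zero and all $\gamma_t=\rho$.

Append to $z$ the components $M(u^a_t-\rho a_t)$ for $t\le T-3$. They add at least $M^2\sum_t(\gamma_t-\rho)^2$ to the cost, because $\operatorname{Var}(a_t)\ge1$. The variance $\beta'$ of $\rho a_{T-2}$ is continuous in the $\gamma_t$, and equals $\beta$ when they all equal $\rho$. Take $\eta<\beta$. We can then choose an integer $M$, depending only on $\rho,T,\eta$, such that either the added cost is at least $\beta$ or $\beta'\ge\beta-\eta$.

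If $\max_{\mathcal P}|\Gamma k|=1$, the cost $\beta/\alpha$ is still attained. In the other case, note that $e_{T-2}$ is independent of $a_{T-2}$ and only adds noise to $h_{T-1}$. The lower bound in (7) thus holds with $\beta'$ in place of $\beta$, and every feasible gain costs at least $(\beta-\eta)/(1+\beta\eta)$. The ratio again tends to $\alpha$ as $\eta\to0$. ■

There is also a stationary version. Let the plant be time-invariant and stable, with white noise and an output $z_t$ linear in $(x_t,u_t)$. Let $K$ be a stable time-invariant controller, and regard $G,H,K$ as transfer functions on the unit circle.

Let $S_{yy},S_{zy},S_{zz}$ be the uncontrolled spectral densities, and assume $S_{yy}\succ0$ at every frequency. Put $L=S_{yy}^{1/2}$, $D=S_{zy}L^{-1}$ and $R=S_{zz}-DD^*$. Define $W,F,N$ as before, and let
$$\Lambda_\rho=(1+\rho^2)I-W-W^*,\qquad Z_\rho(K)=\frac1{2\pi}\int_0^{2\pi}\left(R+N\Lambda_\rho^{-1}N^*\right)d\vartheta .$$

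**Theorem 3:** In this setting let $0<\rho<1$, and consider the convex set of controllers with $\sup_\vartheta\|W\|\le\rho$. On this set the closed loop is stable, $Z_\rho$ is convex in the semidefinite order, and the stationary covariance $Z(K)$ of $z_t$ satisfies
$$Z_\rho(K)\preceq Z(K)\preceq\frac{Z_\rho(K)}{1-\rho^2}.$$
For rational $\rho$, it is NP-hard to approximate the least value of $\operatorname{tr}Z(K)$ over a polytope of static output gains in this set within any fixed factor below $1/(1-\rho^2)$.

*Proof:* For $0\le\lambda\le1$, the function $\det(I-\lambda GK)=\det(I-\lambda W)$ has no zero on the unit circle. Its winding number is therefore zero, and stability follows from the Nyquist criterion. At each frequency,
$$\Lambda_\rho-F^*F=\rho^2I-W^*W\succeq0,$$
$$F^*F-(1-\rho^2)\Lambda_\rho=(W-\rho^2I)^*(W-\rho^2I)\succeq0.$$
The spectral density of $z$ is $R+N(F^*F)^{-1}N^*$. Apply the arguments of theorem 1(a) and (b) at each frequency, and integrate.

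For hardness, lay out the plant of theorem 2(b) in space. Use measured states $a^0,\dots,a^{T-2},h$, each equal to its previous input plus unit noise. Add an unmeasured state $x'_{t+1}=a^{T-2}_t$, and set $z_t=\rho x'_t-u'_t$. The gain feeds $\rho a^j$ to $a^{j+1}$, feeds $\rho a^{T-2}p$ to $h$, and sets $u'=q^\top h$. For $|p|\le1$ the loop gain is at most $\rho$, and the stationary cost is (7). The reduction therefore applies for each fixed $T$, and $\alpha\to1/(1-\rho^2)$ as $T\to\infty$. ■

### A. Discussion

Theorem 1(a) with $\rho=0$ contains the main theorem of [DTTF13]. It also admits output feedback, controller memory, singular process noise and explicit control costs. Parts (b) and (c) connect the convex program to the unperturbed system, and theorem 2 shows that the worst-case loss is unavoidable.

The optimal factor has three regimes. It is at most $1/(1-\rho^2)$ for $\rho<1$, equals $T$ at $\rho=1$, and grows exponentially in $T$ for $\rho>1$. It never depends on the dimensions or the cost weights.

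Replacing a nonconvex term by a bound over the feasible set is a standard device in global optimization. The work here lies in finding the exact loss, which is governed by causality. The proof of part (c) is a Cramér–Rao argument, and its Fisher information computation parallels the one used in nonlinear filtering [TMN98].

## IV. APPLICATIONS

### A. Distributed Control

Let $\mathcal K$ be a sparsity or delay pattern intersected with (3). A Lipschitz policy has its Jacobian in the pattern exactly when each input uses only the permitted measurements. Theorem 1 therefore applies to any such information structure. Among Lipschitz policies whose Jacobians have loop gain at most $\rho$, nonlinearity reduces a quadratic cost by at most the factor $\alpha$. Some restriction of this kind is needed, since the advantage is unbounded in Witsenhausen's family of problems [MS99].

### B. Approximate Quadratic Invariance

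Let a subspace $\mathcal S$ of causal gains be QI under a strictly causal $G_0$, which may differ from $G$. The map $K\mapsto K'=K(I-G_0K)^{-1}$ is a bijection of $\mathcal S$ [RL06], and $\mathbf u=K\mathbf y$ is equivalent to
$$\mathbf u=K'\big(\mathbf y^\circ+(G-G_0)\mathbf u\big).$$
Theorem 1 uses only the form (1), so it applies with $K'$ and $G-G_0$ in place of $K$ and $G$.

When $G=G_0$, we may take $\rho=0$ and recover the exact QI formulation. In general, for $\rho<1$, the quadratic cost obtained is within $1/(1-\rho^2)$ of that of every $K\in\mathcal S$ with $\|L^{-1}(G-G_0)K'L\|\le\rho$. The loss is thus of second order in this measure of the violation of QI.

### C. Gain Penalties and Model Errors

A convex penalty on $K$ can be added to (5), and it then appears on both sides of (6). One can also minimize the maximum of (5) over a family of models that all satisfy (3). The same chain of inequalities gives (6) for the worst-case cost.

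## V. ALGORITHMS AND COMPUTATION

For a quadratic cost, (5) is equivalent to
$$\underset{K\in\mathcal K,\ X}{\text{Minimize}}\quad\operatorname{tr}(QX)\quad\text{subject to}\quad\begin{bmatrix}X-R&N(K)\\N(K)^\top&\Lambda_\rho(K)\end{bmatrix}\succeq0.$$
This is a semidefinite program whenever $\mathcal K$ has a semidefinite description, as the sets in theorem 2 do. Its value is a lower bound on the cost of every policy in theorem 1(c). It can therefore also certify a controller found by another method. Solving (5) to additive accuracy $\delta$ adds only $\delta$ to the right side of (6).

For static state feedback with independent noises, $L^{-\top}P_{T-1}L^{-1}$ is the inverse covariance of the uncontrolled Markov chain $x_0,\dots,x_{T-2}$, padded with zeros. Hence $L^{-\top}\Lambda_\rho L^{-1}$ keeps the block tridiagonal structure exploited in [DTTF13].

## VI. AN EXAMPLE

Take the scalar system $x_{t+1}=u_t+\omega_t$ with unit noise, $u_t=kx_t$ and $z_t=x_t$. The loop gain is $|k|$. For $\rho<1$, integrating the spectral densities gives the following stationary variances.

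| Model | Variance | Range |
|---|---|---|
| True system | $(1-k^2)^{-1}$ | $\lvert k\rvert<1$ |
| Perturbation of [DTTF13] | $(1-4k^2)^{-1/2}$ | $\lvert k\rvert<1/2$ |
| $Z_\rho$ | $((1+\rho^2)^2-4k^2)^{-1/2}$ | $\lvert k\rvert\le\rho$ |

The earlier model is exact at $k=0$, but it diverges halfway to the stability boundary. The new model is exact at $k=\pm\rho$, and it stays within $1/(1-\rho^2)$ of the true variance on the whole interval.

## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Under a loop gain bound, linear Gaussian design with arbitrary convex constraints has a convex approximation of accuracy $1+\rho^2+\dots+\rho^{2(T-1)}$. No convex function of the gains guarantees a better factor. Unless P = NP, no polynomial-time algorithm does either.

### B. Future Work

- Our comparison with nonlinear policies concerns second moments. We have not extended it to exponential costs.
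- The factor $\alpha$ bounds the advantage of the nonlinear policies in theorem 1(c). We do not know whether that advantage can reach $\alpha$.
- Narrower constraint classes, such as interval bounds on the gains, may admit smaller factors.

## VIII. APPENDIX

**Theorem 4:** Let $W$ be strictly causal with $T\times T$ blocks and $\|W\|\le\rho$. Let $F=I-W$. Then
$$F^\top F\preceq I-W-W^\top+\rho^2P_{T-1}\preceq\alpha F^\top F.$$

*Proof:* Number the blocks $1,\dots,T$. Fix a vector $v$, and put $g=Wv$ and $f=v-g$. For $0\le k\le T-1$, define
$$d_k=\rho^2|P_kv|^2-|P_{k+1}g|^2.$$
Strict causality gives $P_{k+1}W=P_{k+1}WP_k$. Hence $g_1=0$, $d_0=0$ and every $d_k\ge0$.

The middle matrix in the statement equals $F^\top F+\rho^2P_{T-1}-W^\top W$. So the first inequality is $d_{T-1}\ge0$, and the second is
$$d_{T-1}\le(\alpha-1)|f|^2.$$
This is trivial if $\rho=0$ or $T=1$. Otherwise let $\beta_0=0$ and $\beta_k=\rho^2(1+\beta_{k-1})$. The sequence is increasing, and $\beta_{T-1}=\alpha-1$.

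Put $\epsilon_1=0$ and $\epsilon_k=|g_k|^2/\beta_{k-1}$ for $k\ge2$. By the Cauchy–Schwarz inequality,
$$\frac{d_k-d_{k-1}}{\beta_k}=\frac{|f_k+g_k|^2}{1+\beta_{k-1}}-\epsilon_{k+1}\le|f_k|^2+\epsilon_k-\epsilon_{k+1}.$$
Sum over $k=1,\dots,T-1$. The right side sums to at most $|f|^2$. The left side sums to
$$\frac{d_{T-1}}{\beta_{T-1}}+\sum_{k=1}^{T-2}d_k\left(\frac1{\beta_k}-\frac1{\beta_{k+1}}\right)\ \ge\ \frac{d_{T-1}}{\alpha-1}.\qquad ■$$

The hardness of maximizing a norm over a polytope is known [Bri02], as is the method of deriving such results from two-prover games [BR95]. We include a proof to obtain the normalization used in theorem 2.

**Theorem 5:** Fix $0<\eta<1$. Consider a rational matrix $\Gamma$ and a bounded rational polytope $\mathcal P=\{k:|b_j^\top k|\le1,\ j\le m\}$ on which $|\Gamma k|\le1$. It is NP-hard to distinguish $\max_{\mathcal P}|\Gamma k|=1$ from $\max_{\mathcal P}|\Gamma k|^2\le\eta$.

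*Proof:* We use the hardness of Label Cover [ALM+98], [Raz98], in the regular form of [Fei98]. For each $\eta$ there are finite label sets $\mathcal A,\mathcal B$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V,E)$, in which all vertices of $V$ have the same degree, and maps $\pi_e:\mathcal A\to\mathcal B$. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. One must distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $\eta$.

By taking disjoint copies, assume that $|V|$ is a perfect square. Let
$$\mathcal P=\Big\{k\in\mathbf R^{U\times\mathcal A}:\sum_\sigma|k_{u,\sigma}|\le1\text{ for all }u\Big\}.$$
This has the required form, with $2^{|\mathcal A|}$ inequalities for each $u$. For $w\in V$ and $\tau\in\mathcal B$, define
$$(\Gamma k)_{w,\tau}=|V|^{-1/2}\operatorname*{avg}_{e=(u,w)}\ \sum_{\sigma:\pi_e(\sigma)=\tau}k_{u,\sigma},\qquad \chi_{w,\tau}=\operatorname*{avg}_{e=(u,w)}\ \sum_{\sigma:\pi_e(\sigma)=\tau}|k_{u,\sigma}|,$$
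where the averages are over the edges at $w$. For $k\in\mathcal P$ we have $\sum_\tau\chi_{w,\tau}\le1$ and
$$|\Gamma k|^2\le\operatorname*{avg}_w\sum_\tau\chi_{w,\tau}^2.$$

Label the vertices independently at random. Give $u$ the label $\sigma$ with probability at least $|k_{u,\sigma}|$, and give $w$ the label $\tau$ with probability at least $\chi_{w,\tau}$. By regularity, the expected fraction of satisfied edges is at least $\operatorname{avg}_w\sum_\tau\chi_{w,\tau}^2$. Hence $|\Gamma k|^2\le1$ always, and $|\Gamma k|^2\le\eta$ when no labeling satisfies more than a fraction $\eta$.

If some labeling satisfies every edge, its indicator vector $k$ lies in $\mathcal P$ and has $|\Gamma k|=1$. ■
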